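# A SHORT PROOF OF THE RANDOM WALK LIMIT FOR LOCAL POLYNOMIAL CHANGE POINT ESTIMATES

Claude

*Autonomous unpublished manuscript*

Short Title: Random Walk Limit for a Change Point

**Abstract**

A jump in an otherwise Lipschitz regression function, observed at $n$ equally spaced points with independent standard normal errors, can be located by comparing left and right local polynomial fits. Suppose the kernel is Lipschitz and positive at the origin, and the bandwidth satisfies $h\to0$ and $nh/\log n\to\infty$. A theorem of Loader (1996) states that $n$ times the error converges in law to the maximizer of a two sided random walk. We give a short proof, based on an exact formula for the increments of the criterion and the strong law of large numbers. It covers polynomials of every degree, under one condition on the equivalent kernel. The condition always holds for local constant fitting, and for local linear fitting with a nonincreasing kernel. It is absent from the original statement, but we show that it can fail, and that the theorem is false whenever it does.

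AMS *subject classifications.* Primary 62G08; secondary 62G20.

Key words and phrases. Change point, equivalent kernel, local polynomial regression, random walk.

## 1 Introduction

Suppose a function $f$ is observed at the points $1/n,2/n,\ldots,1$ with independent $N(0,1)$ errors, and
$$
f(x)=g(x)+\Delta I(x\ge\tau),\qquad |g(x)-g(y)|\le\beta|x-y|. \tag{1}
$$
The constants $\beta$ and $\Delta\neq0$ are fixed. The change point $\tau$ is a design point and stays in a compact subinterval of $(0,1)$; both $\tau$ and $g$ may vary with $n$. This is the model of Loader (1996).

We number the observations from the change point, writing
$$
Y_k=f(\tau+k/n)+\epsilon_k,
$$
and use the same independent $N(0,1)$ variables $\epsilon_k$, $k\in\mathbb Z$, for every $n$. This leaves the law of each sample unchanged, and gives a meaning to almost sure statements.

The kernel $K$, defined on $[0,\infty)$, is required to have three properties:

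1. $K$ is nonnegative, vanishes on $[1,\infty)$ and has $K(0)>0$.
2. $K$ is Lipschitz on $[0,\infty)$.
3. $K$ integrates to one.

For a bandwidth $h$, put $N=nh$. We assume $h\to0$ and $N/\log n\to\infty$.

Fix a degree $p\ge0$. At a design point $t=\tau+k/n$, fit a polynomial in $j$ of degree $p$ to $Y_{k+j}$, $j\ge0$, by least squares with weights $K(j/N)$, and call its intercept $\hat f_+(t)$. The same operation on $Y_{k-1-j}$, $j\ge0$, gives $\hat f_-(t)$. The estimate $\hat\tau$ is any maximizer of $\hat\Delta_t^2$, where $\hat\Delta_t=\hat f_+(t)-\hat f_-(t)$, among the design points of $[h,1-h]$ whose windows lie within the sample.

With $A(u)=(1,u,\ldots,u^p)^T$ and $\Lambda=\int_0^1K(u)A(u)A(u)^Tdu$, define the equivalent kernel and its tail integral by
$$
K^*(u)=K(u)[\Lambda^{-1}A(u)]_1,\qquad H(s)=\int_s^\infty K^*(u)\,du.
$$
The matrix $\Lambda$ is positive definite, so $K^*(0)>0$. Also $H(0)=1$, and $H$ vanishes on $[1,\infty)$. A noiseless unit step produces a response of about $H(s)$ at distance $sh$ from the jump. For the largest response to occur only at the jump, we need
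$$
|H(s)|<1\quad\text{for all }s>0. \tag{2}
$$

The limit is described by the two sided random walk with $Z_0=0$ and
$$
Z_{k+1}-Z_k=\Delta\left(\tfrac12\Delta-\Delta I(k\ge0)-\epsilon_k\right),\qquad k\in\mathbb Z. \tag{3}
$$
Moving away from $0$ in either direction, its steps are independent $N(-\Delta^2/2,\Delta^2)$ variables, so it has the law of the process in Loader's Theorem 1. With probability one, $Z_k/|k|\to-\Delta^2/2$ as $|k|\to\infty$ and no two $Z_k$ are equal. The walk then has a unique maximizer $L_\Delta$.

**Theorem 1** *Under the above assumptions on $f$, $K$ and $h$, let $p$ be any degree for which (2) holds. Then, with probability one, $n(\hat\tau-\tau)=L_\Delta$ for all sufficiently large $n$. In particular, for every integer $l$,*
$$
\lim_{n\to\infty}P(n(\hat\tau-\tau)=l)=P(L_\Delta=l). \tag{4}
$$

Loader states (4) for every $K$ and $p$, without (2), and writes out the proof for $p=0$. In that generality the statement needs correction. The next result shows that Theorem 1 covers exactly those pairs $(K,p)$ for which the original statement is true.

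**Theorem 2** *Let $K$ have properties 1–3.*

*(a) Condition (2) holds if $p=0$. It also holds if $p=1$ and $K$ is nonincreasing.*

*(b) For $p=1$, there are such kernels for which (2) fails.*

*(c) Suppose (2) fails, and take $f(x)=\Delta I(x\ge\tau)$. Then, for every bandwidth sequence allowed above and every $M$,*
$$
\limsup_{n\to\infty}P(n|\hat\tau-\tau|\le M)\le\tfrac12 .
$$
*Consequently (4) fails for some $l$.*

Part (a) includes the local linear estimate in Loader's simulations. In other cases (2) amounts to at most $p$ numerical inequalities, since $H$ is monotone between the zeros of the polynomial $[\Lambda^{-1}A(u)]_1$ and strictly decreasing near $0$.

The proof also gives the two limit laws on which Loader's confidence regions are based. Put $M_1=2K^*(0)$ and $M_2=2\int_0^1K^*(u)^2du$.

**Corollary 1** *Under the assumptions of Theorem 1,*
$$
Q_n=\frac{N}{2M_1}(\hat\Delta_{\hat\tau}^2-\hat\Delta_\tau^2)\to Z_{L_\Delta}
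$$
*with probability one. If also $nh^3\to0$, then $Q_n+N(\hat\Delta_\tau-\Delta)^2/(2M_2)$ converges in law to $Z_{L_\Delta}+U/2$, where $U$ is $\chi^2_1$ and independent of the walk.*

## 2 Comparisons

The random walk limit goes back to Hinkley (1970), for a mean that is constant on each side of the change. Müller (1992) located jumps in smooth curves by differences of one-sided kernel estimates. The estimate studied here, and the limit (4), are due to Loader (1996).

Loader's proof introduces a sequence $i_0\to\infty$ with $i_0=o(\min(\sqrt{N/\log n},h^{-1}))$, and treats three ranges of $i=n|t-\tau|$ separately. For $i>N$ it uses uniform convergence. For $i_0\le i\le N$ it bounds the mean and variance of $\hat\Delta_t-\hat\Delta_\tau$ at each lag, and sums the resulting normal tail probabilities. For $i<i_0$ it expands the criterion as a random walk plus a remainder, estimating four sums in turn. Higher degrees are referred to the equivalent kernel. That kernel takes negative values, and this is how (2) can fail.

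Related results are also proved by establishing the rate and identifying the local limit separately. Grégoire and Hamrouni (2002) treat local linear fitting with a random design, where the local limit is a compound Poisson process. For unweighted moving sums, see Eichinger and Kirch (2018), Kirch and Klein (2021) and Cho and Kirch (2022); there the rate rests on inequalities of Hájek–Rényi type. Müller and Song (1997) and Gijbels, Hall and Kneip (1999) reach the rate $n^{-1}$ with different, two stage, estimates.

The proof below approximates only the one step increments of the criterion. Suitably scaled, these are the increments of $Z$, with an error that is uniformly small at all lags of order $o(N)$. Over $d$ steps the accumulated error is $o(1)d$, which need not be small. But $d$ steps away from its maximizer the walk has fallen by at least $\gamma d$, for a random $\gamma>0$ that does not depend on $n$. One comparison of these two quantities gives the rate and the limit law together. It needs no intermediate scale, lag by lag moment calculation, tightness argument or argmax theorem, and it applies directly to the exact least squares weights for every $p$.

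Several ingredients are borrowed. The equivalent kernel expansion (6) is standard; see Fan and Gijbels (1996). The normal tail bound with the Borel–Cantelli lemma, used for (11), is the argument of Loader's Lemma 3. Identity (12) is a weighted form of the updating formula for moving sums, and a one step form of the differencing in Loader's Lemma 2. Our contribution is to read (12) as a local average minus a single observation, and to combine it with the linear bound (10).

## 3 Proofs

Changing the sign of the data if necessary, assume $\Delta>0$. Write $D_k=\hat\Delta_{\tau+k/n}$, $\hat k=n(\hat\tau-\tau)$, $L=L_\Delta$ and $g_k=g(\tau+k/n)$. Extend $g$ by constants outside $[0,1]$, so that $Y_k$ and $D_k$ are defined for all integers $k$. Any fixed $k$ belongs to the range of maximization once $n$ is large.

The normal equations give
$$
D_k=\sum_{j\ge0}w_j(Y_{k+j}-Y_{k-1-j}),\qquad w_j=N^{-1}K(j/N)[\Lambda_n^{-1}A(j/N)]_1, \tag{5}
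$$
where $\Lambda_n=N^{-1}\sum_{j\ge0}K(j/N)A(j/N)A(j/N)^T$. This Riemann sum has a Lipschitz integrand, so it equals $\Lambda+O(N^{-1})$. Hence $w_j=0$ for $j\ge N$, and
$$
w_j=N^{-1}K^*(j/N)+O(N^{-2}) \tag{6}
$$
uniformly in $j$. Since $K^*$ is Lipschitz, it follows that $Nw_0\to K^*(0)>0$ and, uniformly in the indices,
$$
w_j=O(N^{-1}),\qquad w_{j-1}-w_j=O(N^{-2}),\qquad \sum_{j\ge i}w_j=H(i/N)+O(N^{-1}). \tag{7}
$$

All the results come from the following lemma, which does not use (2).

**Lemma 1** *With probability one, uniformly in $|k|\le n$,*
$$
D_k=\Delta H(|k|/N)+o(1), \tag{8}
$$
$$
\frac{\Delta}{2w_0}(D_{k+1}-D_k)=Z_{k+1}-Z_k+O(|k|/N)+o(1). \tag{9}
$$

**Proof of Theorem 1:** Fix an outcome for which Lemma 1 holds, $L$ is unique and $Z_k/|k|\to-\Delta^2/2$. The ratios $(Z_L-Z_k)/|k-L|$, $k\ne L$, are positive and tend to $\Delta^2/2$. Their infimum $\gamma$ is therefore positive, and
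$$
Z_k-Z_L\le-\gamma|k-L|\quad\text{for all }k. \tag{10}
$$

Since $|D_{\hat k}|\ge|D_0|\to\Delta$, (8) gives $\liminf|H(|\hat k|/N)|\ge1$. The function $H$ is continuous and vanishes on $[1,\infty)$, so (2) forces $\hat k/N\to0$. By (8) again, $D_{\hat k}\to\Delta>0$. Thus $D_{\hat k}=|D_{\hat k}|\ge D_L$ for large $n$.

Because $\hat k/N\to0$, the error in (9) is $o(1)$ uniformly for $k$ between $L$ and $\hat k$. Summing (9) over these steps and applying (10),
$$
0\le\frac{\Delta}{2w_0}(D_{\hat k}-D_L)\le Z_{\hat k}-Z_L+o(1)|\hat k-L|\le-(\gamma-o(1))\,|\hat k-L|.
$$
So $\hat k=L$ for large $n$. It follows that $P(\hat k\ne L)\to0$, which gives (4).

□

**Proof of Lemma 1:** Let $a_j$ be nonrandom weights, depending on $n$, which are uniformly $O(N^{-1})$ and vanish for $|j|>N+1$. Then with probability one, uniformly in $|k|\le n$,
$$
\sum_ja_jY_{k+j}=g_k\sum_ja_j+\Delta\sum_{j\ge-k}a_j+o(1). \tag{11}
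$$
Indeed, the remainder is $\sum a_j(g_{k+j}-g_k)+\sum a_j\epsilon_{k+j}$. The first sum is $O(h)$ by (1). The second is centered normal with variance at most $C/N$, for a constant $C$. The probability that its modulus exceeds $\delta>0$ for some $|k|\le n$ is thus at most $2(2n+1)e^{-N\delta^2/(2C)}$. This is summable in $n$, since $N/\log n\to\infty$, and the Borel–Cantelli lemma gives (11).

For (8), take $a_j=w_j$ and $a_{-1-j}=-w_j$, $j\ge0$. Then $\sum a_j=0$ and $\sum_{j\ge-k}a_j=\sum_{j\ge|k|}w_j$, so (8) follows from (11) and (7).

For (9), collect the coefficient of each observation in (5) to obtain
$$
\frac{D_{k+1}-D_k}{2w_0}=\sum_ja_jY_{k+j}-Y_k, \tag{12}
$$
where now $a_0=0$ and $a_j=a_{-j}=(w_{j-1}-w_j)/(2w_0)$ for $j\ge1$. These weights are $O(N^{-1})$ by (7), and they telescope to $1/2$ on each side of the origin. Hence $\sum a_j=1$ and $\sum_{j\ge-k}a_j=\frac12+O(|k|/N)$. By (11), the right side of (12) equals
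$$
g_k+\tfrac12\Delta-Y_k+O(|k|/N)+o(1).
$$
Substituting $Y_k=g_k+\Delta I(k\ge0)+\epsilon_k$, multiplying by $\Delta$ and comparing with (3) gives (9).

□

This completes the proof of Theorem 1. The remaining arguments concern the two supplementary results.

**Proof of Corollary 1:** With probability one, for large $n$,
$$
Q_n=\frac{2Nw_0}{M_1}\cdot\frac{D_L+D_0}{2\Delta}\cdot\frac{\Delta(D_L-D_0)}{2w_0}.
$$
The three factors tend to $1$, $1$ and $Z_L$, by (6), (8) and (9) respectively.

Next, (1) and (7) give $\sqrt N(D_0-\Delta)=T_n+O(\sqrt{nh^3})+O(N^{-1/2})$, where
$$
T_n=\sqrt N\sum_{j\ge0}w_j(\epsilon_j-\epsilon_{-1-j})
$$
is centered normal with variance tending to $M_2$. For fixed $J$, deleting the terms with $j<J$ changes $T_n$ by $o_p(1)$ and makes it independent of $\max_{|k|\le J}Z_k$. This maximum equals $Z_L$ with probability tending to one as $J\to\infty$. So $T_n$ and $Z_L$ are asymptotically independent, and the second assertion follows.

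□

**Proof of Theorem 2:** (a) For $p=0$ we have $K^*=K$, which is nonnegative everywhere and positive near $0$. Thus $0\le H(s)<1$ for $s>0$.

For $p=1$, put $\mu_j=\int u^jK(u)\,du$, $v=\mu_2-\mu_1^2$ and $c=\mu_2/\mu_1$. Then
$$
K^*(u)=K(u)\,\mu_1(c-u)/v. \tag{13}
$$
So $H$ is nonincreasing on $[0,c]$, strictly decreasing near $0$, and nondecreasing on $[c,\infty)$ with final value $0$. Hence $H(c)\le H(s)<1$ for $s>0$. Since $(u-c)_+\le u^2/(4c)$,
$$
-H(c)=\frac{\mu_1}{v}\int(u-c)_+K(u)\,du\le\frac{\mu_1^2}{4v}.
$$
Integration by parts gives $(j+1)\mu_j=\int u^{j+1}(-K'(u))\,du$. If $K$ is nonincreasing, the Cauchy–Schwarz inequality yields $(2\mu_1)^2\le3\mu_2$, that is, $v\ge\mu_1^2/3$. Therefore $H(c)\ge-3/4$.

(b) The triangular density $K_0(u)=(4-16|u-\frac12|)_+$ has $\mu_1=1/2$, $v=1/96$ and $\int(u-\frac12)_+K_0(u)\,du=1/24$. For this density (13) reads $K^*(u)=K_0(u)(1-48(u-\frac12))$, so
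$$
H(\tfrac12)=\tfrac12-\tfrac{48}{24}=-\tfrac32.
$$
For $0<\eta<1$, the kernel $(1-\eta)K_0(u)+2\eta(1-u)_+$ has properties 1–3. Its value of $H(\frac12)$ tends to $-3/2$ as $\eta\to0$, so (2) fails for small $\eta$.

(c) Choose $s>0$ with $|H(s)|\ge1$, and let $\sigma$ be the sign of $H(s)$. Put $i=\lceil sN\rceil$, which is in the range of maximization for large $n$, and let $X_n=\sigma D_i-D_0$. This variable is normal. Since $g=0$, (5) and (7) give
$$
EX_n=\Delta(|H(s)|-1)+O(N^{-1}).
$$
Keeping only the contributions of $\epsilon_i,\epsilon_{i+1},\ldots$ to the variance,
$$
N\operatorname{var}X_n\ge N\sum_{j\ge0}(\sigma w_j-w_{i+j})^2\to\int_0^\infty(\sigma K^*(u)-K^*(u+s))^2du.
$$
The integral is positive, for otherwise $|K^*(js)|=K^*(0)>0$ for every integer $j\ge0$, whereas $K^*$ has bounded support. Thus $X_n$ has mean at least $-O(N^{-1})$ and standard deviation at least a positive multiple of $N^{-1/2}$. Consequently $\limsup P(X_n\le N^{-3/4})\le1/2$.

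Fix $M\ge0$. By Lemma 1, $R_n=\max_{|l|\le M}|D_l|-D_0$ is $O(N^{-1})$ with probability one. If $|\hat k|\le M$, then $\sigma D_i\le|D_{\hat k}|$ implies $X_n\le R_n$. Therefore
$$
P(|\hat k|\le M)\le P(X_n\le N^{-3/4})+P(R_n>N^{-3/4}),
$$
and the upper limit of the right side is at most $1/2$. If (4) held for every $l$, the left side would converge to $P(|L|\le M)$, which exceeds $1/2$ for large $M$.

□
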